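# A dimension-free method for bilevel pricing with discontinuous black-box responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems in which the leader sets linear prices, has a smooth cost that depends on the follower only through the priced quantities, and observes nothing but approximate responses. The follower's feasible set is bounded. We do not assume that its problem is convex, that its minimizer is unique, or that its response is continuous.

When ties may be mixed, the optimistic problem is equivalent to minimizing a Lipschitz function in Minty coordinates. We give a randomized method that reaches $(\eta,\eta)$-Goldstein stationarity of this function, in expectation, with $O(\eta^{-6}\log^2(1/\eta))$ responses, whatever the dimension. Each response has to be optimal in value only up to a small multiple of $\eta^4$, and may come from a new follower drawn from a population.

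We prove that the accuracy $\eta^4$ is necessary. For sampled followers, we also prove that $\Omega(\eta^{-6})$ responses are necessary, even if they are exact and smooth. Relaxable box and nonlinear constraints are handled at a higher polynomial cost, still free of the dimension.

**Keywords.** Bilevel programming, black-box oracle, nonunique responses, Goldstein stationarity, oracle complexity.

# Chapter 1. Introduction

Setting tolls, posted prices or contracts leads to problems of the form

$$\min_{x,y\in\mathbb R^n} f(x,y)\quad\text{s.t.}\quad y\in\operatorname{conv}S(x),\qquad S(x)=\arg\min_{z\in\mathcal G}g(x,z),\tag{1.1}$$

where $g(x,z)=c(z)-\langle x,z\rangle$. The leader knows $f$ and its gradient. It knows neither $c$ nor $\mathcal G$, and can only announce a price $x$ and observe a response.

The convex hull lets the follower randomize among ties. It changes nothing if the lower level is convex. It leaves the optimal value unchanged if $f$ is concave in $y$, as in revenue maximization. Unpriced variables of the follower can be minimized out into $c$, provided that $f$ does not depend on them. This proviso and the linearity of $g$ in $x$ are our structural restrictions.

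Bojovic [1] analyzed line searches driven by an inexact black-box follower, for general $g$. That analysis and the related direct-search methods [2, 3, 4] need a unique minimizer $y(x)$, an oracle that approximates it in norm, and a Lipschitz reduced objective $F(x)=f(x,y(x))$. Their nonsmooth guarantees rest on dense sets of directions. Finite-time bounds are available for Lipschitz responses [5, 6, 7]. These assumptions already fail for a linear program, whose solution jumps between vertices. Optimal prices typically lie exactly at such a jump.

We remove all three assumptions for problem (1.1). Stationarity is measured on a bi-Lipschitz parametrization of its feasible set. For bounded responses and a smooth Lipschitz cost $f$, we prove the following.

1. Stationarity $\eta$ is reached in expectation with $O(\eta^{-6}\log^2(1/\eta))$ responses of value accuracy of order $\eta^4$. The bound does not depend on $n$ or on how ties are broken (Theorem 3.1.5).
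2. With relaxable smooth constraints and a nearly feasible start, an approximate KKT point costs $O(\eta^{-12}\log^2(1/\eta))$ responses of accuracy of order $\eta^{10}$ (Theorem 4.1).
3. If each response comes from a follower sampled from a population, every algorithm needs $\Omega(\eta^{-6})$ responses (Theorem 5.1.4). Accuracy of order $\eta^4$ is needed even for one follower and $n=1$ (Theorem 5.2.1).

Both lower bounds use smooth instances. For sampled followers, therefore, discontinuity and nonuniqueness cost at most a squared logarithm.

Nonunique minimizers have been treated with access to the lower-level model, through value-function penalties [8, 9] or regularization [10]. Hardness results for the reduced objective are given in [11]. With responses alone, Roth, Ullman and Wu [12] optimize globally under strong concavity and a hidden convexity assumption, at a cost polynomial in the dimension. Without such structure, learning a globally optimal contract takes exponentially many samples [13]. We know of no earlier dimension-free stationarity bound that uses only discontinuous responses.

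Several of our tools are known.

- The parametrization is Minty's [14], familiar in equilibrium-constrained programming through the normal map [15].
- Obtaining a sensitivity from one perturbed solve is the idea of [16, 17].
- Steering a follower by dual ascent appears in [12], and multilevel estimation of proximal points in [18].
- The outer loop is the online-to-nonconvex conversion of [19].
- The lower bound builds on the chains of [20, 21]. The exponent six also occurs in [22], for stochastic gradients of a smooth, strongly convex lower level.

Two steps are specific to the present setting. One shows that a single secant is an approximate Goldstein subgradient and an approximate gradient of a potential (Proposition 3.1.1). The other builds a hard instance in which every answer is the exact, bounded response of a convex follower (Section 5.1).

# Chapter 2. Background and Preliminaries

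Norms are Euclidean and $\mathbb B$ is the closed unit ball. The unit bounds below are normalizations.

**Assumption 1.** *The set $\mathcal G\subseteq\mathbb B$ is compact, and $c:\mathcal G\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.*

The function $\varphi(x)=-\min_{z\in\mathcal G}g(x,z)$ is then convex and 1-Lipschitz. By the rule for subdifferentiating a maximum, $\partial\varphi(x)=\operatorname{conv}S(x)$. Hence the feasible set of (1.1) is

$$\mathcal M=\{(x,y):y\in\partial\varphi(x)\}.$$

Every convex 1-Lipschitz function arises in this way from a convex follower: take $\mathcal G=\mathbb B$ and $c=\varphi^*$.

**Assumption 2.** *A call at $x\in\mathbb R^n$ returns a possibly random vector $\tilde y\in\mathbb B$. Its conditional law depends only on $x$ and on the earlier calls and answers. Its conditional mean $\bar y$ satisfies*

$$\varphi(x')\ge\varphi(x)+\langle\bar y,x'-x\rangle-\epsilon\qquad\forall x'\in\mathbb R^n.\tag{2.1}$$

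Any solver that returns $\tilde y\in\mathcal G$ with $g(x,\tilde y)\le\min g(x,\cdot)+\epsilon$ qualifies, even if $\tilde y$ is far from $S(x)$. So does an unbiased observation of such a point, with values in $\mathbb B$.

The assumption also covers a *population*, where each call is answered up to $\epsilon$ by an independently drawn follower $\omega$. In that case $\varphi=\mathbb E\varphi_\omega$, and $y$ in (1.1) is the mean response.

Adding (2.1) to the subgradient inequality at $x'$ gives

$$\langle\bar y-y',x-x'\rangle\ge-\epsilon\qquad\forall(x',y')\in\mathcal M.\tag{2.2}$$

**Assumption 3.** *On $\mathbb R^n\times\mathbb B$, we have $\|\nabla f\|\le1$ and $\nabla f$ is $L$-Lipschitz, with $L>0$. Moreover, $f\ge f_{low}$ on $\mathcal M$.*

For $\xi\in\mathbb R^n$, let $e(\xi)$ and $X(\xi)$ be the minimum and the minimizer of $\varphi(x)+\frac12\|x-\xi\|^2$. Set $Y(\xi)=\xi-X(\xi)$. The following facts are classical [14, 23].

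**Proposition 2.1.** *The map $\Gamma=(X,Y)$ is a 1-Lipschitz bijection from $\mathbb R^n$ onto $\mathcal M$, with inverse $(x,y)\mapsto x+y$. The function $e$ is continuously differentiable and $\nabla e=Y$.*

Problem (1.1) is therefore equivalent, with corresponding local and global minimizers, to

$$\min_{\xi\in\mathbb R^n}\Phi(\xi):=f(\Gamma(\xi)).\tag{2.3}$$

The function $\Phi$ is 1-Lipschitz. At a jump of the response, $\xi$ moves $y$ through the set of ties while $x$ stays fixed.

**Definition 2.1.** Let $\partial\Phi$ be the Clarke subdifferential [24]. The Goldstein subdifferential [25] and the associated stationarity measure are

$$\partial_\delta\Phi(\xi)=\operatorname{conv}\bigcup_{\|\zeta-\xi\|\le\delta}\partial\Phi(\zeta),\qquad \mu_\delta(\xi)=\operatorname{dist}(0,\partial_\delta\Phi(\xi)).$$

The pair $\Gamma(\xi)$ is *$(\delta,\eta)$-stationary* if $\mu_\delta(\xi)\le\eta$.

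Local minimizers have $\mu_\delta=0$. Limits of $(\delta,\eta)$-stationary points, as $\delta,\eta\to0$, are Clarke stationary for (2.3). For smooth responses, $\mu_\delta$ controls the usual hypergradient.

**Proposition 2.2.** *Let $\varphi\in C^2$ with $\nabla^2\varphi\preceq C_1I$, and let $F(x)=f(x,\nabla\varphi(x))$ have a $C_2$-Lipschitz gradient. Then*

$$\mu_\delta(\xi)\ge\frac{\|\nabla F(X(\xi))\|}{1+C_1}-C_2\delta .$$

*Proof.* We have $\nabla\Phi(\zeta)=P\,\nabla F(X(\zeta))$, where $P=(I+\nabla^2\varphi(X(\zeta)))^{-1}$ is symmetric with spectrum in $[(1+C_1)^{-1},1]$. If $\|\zeta-\xi\|\le\delta$, this vector is within $C_2\delta$ of $P\,\nabla F(X(\xi))$. Take its inner product with the unit vector along $\nabla F(X(\xi))$, and pass to convex combinations. □

# Chapter 3. The unconstrained case

Write $(a(\xi),b(\xi))=\nabla f(\Gamma(\xi))$ and $w=b-a$, so that $\|w\|\le\sqrt2$. Almost everywhere, $\nabla\Phi=a+(DY)^Tw$. Since $Y$ is a gradient, $DY$ is symmetric, and the last term is a derivative along the single direction $w$. This suggests the secant

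$$G(\xi)=a(\xi)+\frac{Y(\xi+t\,w(\xi))-Y(\xi)}{t}.\tag{3.1}$$

The oracle does not return $Y$, so we estimate it by averaging responses.

Fix $\delta,\eta\in(0,1]$, a point $\xi^0$ and a bound $\Delta\ge\Phi(\xi^0)-f_{low}$. Set

$$t=\min\Big\{\frac\delta4,\frac{\eta}{100L}\Big\},\qquad J=\Big\lceil\log_2\frac{8000}{(t\eta)^2}\Big\rceil,\qquad B=\lceil t^{-2}\rceil,$$

$$T=\Big\lceil\Big(\frac{280}{\eta}\Big)^2\Big\rceil,\qquad K=\Big\lceil\frac{4(\Delta+t)}{\delta\eta}\Big\rceil,\qquad D=\frac{\delta}{2T},\qquad\alpha=\frac{D}{14\sqrt T}.$$

---

**Algorithm MSD** (Minty secant descent)

**Data.** $\xi^0$ and the parameters above.

**Step 0.** Set $i=0$.

**Step 1.** Set $\xi_0=\xi^i$ and $d_1=0$.

**Step 2.** For $k=1,\dots,T$:

- draw $s_k$ uniformly in $[0,1]$ and set $\zeta_k=\xi_{k-1}+s_kd_k$;
- compute $\hat G_k$ by the Secant Step$(\zeta_k)$;
- set $\xi_k=\xi_{k-1}+d_k$, and let $d_{k+1}$ be the projection of $d_k-\alpha\hat G_k$ onto $D\mathbb B$.

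**Step 3.** Set $\xi^{i+1}=\xi_T$ and $i=i+1$. If $i<K$, go to Step 1.

**Step 4.** Return $\hat\xi$, drawn uniformly from $\xi^0,\dots,\xi^{K-1}$.

---

The algorithm uses three procedures.

**Averaging$(\xi,k)$.** Set $z_0=0$. For $l=0,\dots,k-1$, obtain $\tilde y_l$ by a call at $\xi-z_l$, and set $z_{l+1}=(\tilde y_0+\dots+\tilde y_l)/(l+1)$. Return $z_k$.

**Estimate$(\xi)$.** Draw an integer $j\ge1$ with probability $2^{-j}$. If $j\le J$, run Averaging$(\xi,2^j)$ and return $z_1+2^j(z_{2^j}-z_{2^{j-1}})$. Otherwise return Averaging$(\xi,1)$.

**Secant Step$(\xi)$.**

1. Compute $z$ by Averaging$(\xi,B)$. Set $(\hat a,\hat b)=\nabla f(\xi-z,z)$ and $\hat w=\hat b-\hat a$.
2. Let $\hat Y^+$ be the mean of $JB$ runs of Estimate$(\xi+t\hat w)$, and $\hat Y^-$ the mean of $JB$ runs of Estimate$(\xi)$.
3. Return $\hat G=\hat a+(\hat Y^+-\hat Y^-)/t$.

Averaging lowers the price of whatever the follower has chosen so far, which drives the mean response to $Y(\xi)$. Estimate has the bias of a long run of Averaging at logarithmic expected cost. No value or derivative of $g$ is used.

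## 3.1 Convergence Analysis

Throughout this chapter, Assumptions 1–3 hold with

$$\epsilon\le(t\eta)^2/16000.\tag{3.2}$$

In particular $\epsilon\le2^{-J}$. We first study the exact secant, by means of the potential

$$A(\xi)=\int_0^1\Phi(\xi+st\,w(\xi))\,ds .$$

**Proposition 3.1.1.** *We have $A\ge f_{low}$ and $|A-\Phi|\le t$. For all $\xi,d\in\mathbb R^n$,*

$$\operatorname{dist}(G(\xi),\partial_{2t}\Phi(\xi))\le2Lt,\tag{3.3}$$

$$A(\xi+d)-A(\xi)\le\int_0^1\langle G(\xi+sd),d\rangle\,ds+3Lt\|d\|.\tag{3.4}$$

*Proof.* The first two claims hold because $\Phi\ge f_{low}$, $\Phi$ is 1-Lipschitz and $\|w\|\le\sqrt2$.

Fix $\xi$ and freeze $a=a(\xi)$, $w=w(\xi)$. The function

$$E(\zeta)=\Phi(\zeta)-\langle a,\zeta\rangle-\langle w,Y(\zeta)\rangle=f(\Gamma(\zeta))-\langle\nabla f(\Gamma(\xi)),\Gamma(\zeta)\rangle$$

is $2Lt$-Lipschitz on $\xi+2t\mathbb B$. Let $A_\xi(\zeta)=\int_0^1\Phi(\zeta+stw)\,ds$. Since $Y=\nabla e$,

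$$A_\xi(\zeta)=\Big\langle a,\zeta+\frac t2w\Big\rangle+\frac{e(\zeta+tw)-e(\zeta)}t+\int_0^1E(\zeta+stw)\,ds .$$

The sum of the first two terms is differentiable, with gradient $G(\xi)$ at $\xi$. Thus, as $r\downarrow0$,

$$|A_\xi(\xi+rd)-A_\xi(\xi)-r\langle G(\xi),d\rangle|\le2Lt\,r\|d\|+o(r).\tag{3.5}$$

For small $r$, Lebourg's mean value theorem [24], applied for each $s$, gives

$$A_\xi(\xi+rd)-A_\xi(\xi)\le r\max_{v\in\partial_{2t}\Phi(\xi)}\langle v,d\rangle.$$

Hence $\langle G(\xi),d\rangle\le\max_v\langle v,d\rangle+2Lt\|d\|$ for every $d$. Since $\partial_{2t}\Phi(\xi)$ is compact and convex, (3.3) follows by separation.

The map $w(\cdot)$ is $\sqrt2L$-Lipschitz. Therefore $A$ is Lipschitz and $|A(\zeta)-A_\xi(\zeta)|\le Lt\|\zeta-\xi\|$. Together with (3.5), this bounds the upper right derivative of $A$ along $d$ by $\langle G(\xi),d\rangle+3Lt\|d\|$, at every point $\xi$. Integration along the segment gives (3.4). □

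The next three statements hold conditionally on everything that precedes the procedure in question.

**Proposition 3.1.2.** *The output of Averaging$(\xi,k)$ satisfies $\mathbb E\|z_k-Y(\xi)\|^2\le4/k+\epsilon$.*

*Proof.* Let $Y=Y(\xi)$ and $U_l=l(z_l-Y)$, so that $U_{l+1}=U_l+\tilde y_l-Y$. Call $l$ is made at $X(\xi)+Y-z_l$. By (2.2), $\langle\bar y_l-Y,z_l-Y\rangle\le\epsilon$. Since $\|\tilde y_l-Y\|\le2$,

$$\mathbb E\|U_{l+1}\|^2\le\mathbb E\|U_l\|^2+2l\epsilon+4 .$$

Sum over $l<k$ and divide by $k^2$. □

**Proposition 3.1.3.** *Estimate$(\xi)$ makes at most $J+1$ calls in expectation. Its output $\hat Y$ satisfies*

$$\|\mathbb E\hat Y-Y(\xi)\|\le t\eta/40,\qquad\mathbb E\|\hat Y\|^2\le62J .$$

*Proof.* The expected number of calls is $J+2^{-J}$. The oracle does not see $j$, so we may regard $j$ as independent of a full run $z_1,\dots,z_{2^J}$. For $k\le2^J$, Proposition 3.1.2 gives $\mathbb E\|z_k-Y(\xi)\|^2\le5/k$.

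The expectation of $\hat Y$ telescopes to $\mathbb Ez_{2^J}$. The bias is thus at most $(5\cdot2^{-J})^{1/2}\le t\eta/40$. Also $\mathbb E\|z_{2^j}-z_{2^{j-1}}\|^2\le30\cdot2^{-j}$, whence $\mathbb E\|\hat Y\|^2\le2+60J$. □

**Proposition 3.1.4.** *The Secant Step$(\xi)$ makes $O(J^2t^{-2})$ calls in expectation, and*

$$\|\mathbb E\hat G-G(\xi)\|\le0.13\,\eta,\qquad\mathbb E\|\hat G\|^2\le14^2 .$$

*Proof.* The expected number of calls is at most $B+2JB(J+1)$.

Let $G'=\hat a+[Y(\xi+t\hat w)-Y(\xi)]/t$. As $Y$ is 1-Lipschitz, $\|G'\|\le1+\sqrt2$ and

$$\|G'-G(\xi)\|\le\|\hat a-a\|+\|\hat w-w\|\le(2+\sqrt2)L\|z-Y(\xi)\|.$$

Since $B\le2^J$, we have $\mathbb E\|z-Y(\xi)\|\le\sqrt5\,t$. Hence $\mathbb E\|G'-G(\xi)\|\le8Lt\le0.08\,\eta$.

Center each of the $2JB$ estimates at its conditional mean. This splits $\hat G-G'$ into a term of norm at most $0.05\,\eta$ and a sum of martingale differences. The second moment of that sum is at most

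$$\frac{2JB\cdot62J}{(tJB)^2}\le124.$$

Both bounds follow, because $1+\sqrt2+0.05+\sqrt{124}<14$. □

We can now prove the main upper bound.

**Theorem 3.1.5.** *Under Assumptions 1–3 and (3.2), Algorithm MSD returns $\hat\xi$ with*

$$\mathbb E\,\mu_\delta(\hat\xi)\le\eta,\qquad\mathbb E\,\Phi(\hat\xi)-f_{low}\le2\Delta+\delta .$$

*Its expected number of calls is at most an absolute constant times*

$$\frac{\Delta+\delta}{\delta\,\eta^3t^2}\,\log^2\frac1{t\eta}.$$

*For $L=1$ and $\delta=\eta\le\Delta$, this is $O(\Delta\eta^{-6}\log^2(2/\eta))$, and (3.2) asks that $\epsilon$ be at most an absolute constant times $\eta^4$.*

*Proof.* Consider one pass through Step 2, and let $\bar G=\frac1T\sum_kG(\zeta_k)$.

The projection is nonexpansive. Expanding $\|d_k-\alpha\hat G_k-u\|^2$ and summing over $k$ gives, simultaneously for all $u\in D\mathbb B$,

$$\sum_k\langle\hat G_k,d_k-u\rangle\le\frac{D^2}{2\alpha}+\frac\alpha2\sum_k\|\hat G_k\|^2 .$$

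The right side has expectation at most $14D\sqrt T$. By Proposition 3.1.4 and the orthogonality of martingale differences,

$$\mathbb E\Big\|\sum_k\hat G_k-T\bar G\Big\|\le14\sqrt T+0.13\,\eta T .$$

Choosing $u$ with $\langle u,\bar G\rangle=-D\|\bar G\|$, we obtain

$$\mathbb E\sum_k\langle\hat G_k,d_k\rangle\le DT\Big(-\mathbb E\|\bar G\|+\frac{28}{\sqrt T}+0.13\,\eta\Big).$$

The step $d_k$ is fixed before $s_k$ is drawn. So (3.4) and Proposition 3.1.4 give

$$\mathbb E[A(\xi_k)-A(\xi_{k-1})]\le\mathbb E\langle\hat G_k,d_k\rangle+0.16\,\eta D.$$

Write $\bar G^i$ for the average in pass $i$. Since $DT=\delta/2$ and $28/\sqrt T\le0.1\,\eta$,

$$\mathbb E[A(\xi^{i+1})-A(\xi^i)]\le\frac\delta2\big(0.39\,\eta-\mathbb E\|\bar G^i\|\big).\tag{3.6}$$

Summing over $i$ and using $A(\xi^0)-f_{low}\le\Delta+t$, we find

$$\frac1K\sum_{i<K}\mathbb E\|\bar G^i\|\le0.39\,\eta+\frac{2(\Delta+t)}{\delta K}\le0.89\,\eta .$$

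Every $\zeta_k$ in pass $i$ lies within $\delta/2$ of $\xi^i$, and $2t\le\delta/2$. By (3.3) and convexity, $\mu_\delta(\xi^i)\le\|\bar G^i\|+0.02\,\eta$. This proves the first claim.

For $i\le K-1$, inequality (3.6) also yields $\mathbb EA(\xi^i)\le A(\xi^0)+0.78(\Delta+t)$. Thus $\mathbb E\Phi(\hat\xi)-f_{low}\le2\Delta+3t$, which proves the second claim.

Finally, the algorithm performs $KT$ Secant Steps, and Proposition 3.1.4 gives the number of calls. □

## 3.2 Recovering a price

A last run of Averaging$(\hat\xi,2^J)$ fits in the same budget. It returns $z$ with $\mathbb E\|z-Y(\hat\xi)\|\le t\eta/40$, so $(\hat\xi-z,z)$ approximates the feasible pair $\Gamma(\hat\xi)$. If $f$ is concave in $y$, the leader can nearly secure the value of this pair without the follower's cooperation.

**Proposition 3.2.1.** *Let $f$ be concave in $y$. Given $\xi$, $z\in\mathbb B$ and $\tau>0$, set $\rho=\|z-Y(\xi)\|$, $\hat x=\xi-z$ and $x'=\hat x-\tau\nabla_yf(\hat x,z)$. Every $y'\in\mathbb B$ that satisfies (2.1) at the price $x'$ obeys*

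$$f(x',y')\le\Phi(\xi)+\tau+3\rho+\frac{\epsilon+2\rho}{\tau}.$$

*Proof.* Let $\hat b=\nabla_yf(\hat x,z)$. Since $\|\hat x-X(\xi)\|=\rho$, inequality (2.2) gives $\tau\langle\hat b,y'-Y(\xi)\rangle\le\epsilon+2\rho$. By Lipschitz continuity and concavity,

$$f(x',y')\le\tau+f(\hat x,z)+\langle\hat b,y'-z\rangle.$$

It remains to use $f(\hat x,z)\le\Phi(\xi)+\sqrt2\rho$ and $\langle\hat b,Y(\xi)-z\rangle\le\rho$. □

For $L=1$ and $\tau=\delta=\eta$, the expected loss is $O(\eta)$, whichever $\epsilon$-optimal response is chosen.

# Chapter 4. The nonlinearly constrained case

We add to (1.1) constraints $h(x,y)\le0$, where $h$ takes values in $\mathbb R^r$. We assume that $L=1$, and that in operator norm $Dh$ is bounded by one and 1-Lipschitz. A box corresponds to $h=(l-x,x-u)/\sqrt2$. The constraints are relaxable, meaning that the oracle may be called at infeasible prices.

Let $\Phi_i=h_i\circ\Gamma$, and let $h_+$ be the positive part of $h$. As in [1], we use a penalty. The conclusion is a Goldstein KKT condition in the spirit of [26].

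**Theorem 4.1.** *Let Assumptions 1–3 hold, with $L$ and $h$ as above. Let $\eta\in(0,1]$, $\|h_+(\Gamma(\xi^0))\|\le\eta$ and $\Delta\ge\Phi(\xi^0)-f_{low}$. Suppose that $\epsilon$ is at most a sufficiently small absolute constant times $\eta^{10}$.*

*With $O((1+\Delta)\eta^{-12}\log^2(2/\eta))$ expected calls, one obtains a point $\hat\xi$ with the following property. With probability at least $1/2$, there is $\lambda\ge0$ such that*

$$\operatorname{dist}\Big(0,\ \partial_\eta\Phi(\hat\xi)+\sum_i\lambda_i\partial_\eta\Phi_i(\hat\xi)\Big)\le\eta,\qquad\|h_+(\Gamma(\hat\xi))\|\le(8\Delta+17)\eta,$$

*and $\lambda_i=0$ whenever $\Phi_i(\hat\xi)\le-\eta$.*

*Proof.* Let $\pi=(\eta^2+\|h_+\|^2)^{1/2}-\eta$ and $f_\eta=(\eta f+\pi)/2$. This function satisfies Assumption 3 with constant $2/\eta$ and lower bound $\eta f_{low}/2$. Its initial gap is at most $\eta(\Delta+1)/2$.

Apply Theorem 3.1.5 to $f_\eta$ with radius $\eta$ and tolerance $\eta^2/8$. Then $t=\eta^3/1600$, which gives the stated accuracy and cost. By Markov's inequality, each of the events

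$$\operatorname{dist}\big(0,\partial_\eta(\Phi+\eta^{-1}\pi\circ\Gamma)(\hat\xi)\big)\le\eta,\qquad\pi(\Gamma(\hat\xi))\le8\eta(\Delta+2)$$

has probability at least $3/4$. The second event implies the feasibility bound.

By Clarke's chain rule, each subgradient of $\Phi+\eta^{-1}\pi\circ\Gamma$ at $\zeta$ belongs to $\partial\Phi(\zeta)+\sum_i\lambda_i(\zeta)\partial\Phi_i(\zeta)$. Here $\lambda_i(\zeta)\ge0$ vanishes if $\Phi_i(\zeta)\le0$. Take the convex combination given by the first event, and let $\lambda_i$ be the same combination of the $\lambda_i(\zeta)$. The remaining claims follow because $\partial_\eta\Phi_i(\hat\xi)$ is convex and $\Phi_i$ is 1-Lipschitz. □

**Remark 4.1.** Suppose that $h$ depends only on $x$, that $x_0$ is feasible, and that the oracle is deterministic. Then $\xi^0=x_0+\tilde y(x_0)$ is an admissible start, since (2.2) gives $\|X(\xi^0)-x_0\|^2\le\epsilon$.

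# Chapter 5. Lower bounds

In this chapter $L=1$ and $\delta=\eta$. The letter $C$ denotes absolute constants, which may change from line to line.

It suffices to build instances in which the responses, $\nabla f$ and the Lipschitz constant of $\nabla f$ are bounded by an absolute constant $C_*\ge1$. Indeed, replacing $\varphi$ by $\varphi(C_*\cdot)/C_*^2$ and $f$ by $f(C_*\cdot)/C_*^3$ restores the normalization. This does not increase $\epsilon$ or the initial gap, and it turns $\mu_\delta(\xi)$ into $\mu_{C_*\delta}(C_*\xi)/C_*^2$.

We use the function $\nu(v)=\sqrt{1+\|v\|^2}$. With $r=\nabla\nu(v)$, its Hessian is $(I-rr^T)/\nu$, whose spectrum lies in $[\nu^{-3},\nu^{-1}]$. Differentiating once more gives

$$D^3\nu[p,h,h]=-\nu^{-1}\big(\langle r,p\rangle\nabla^2\nu[h,h]+2\langle r,h\rangle\nabla^2\nu[p,h]\big).$$

The spectral bounds and the Cauchy–Schwarz inequality then imply

$$|D^3\nu[p,h,h]|\le3\|p\|\,\nabla^2\nu[h,h].\tag{5.1}$$

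## 5.1 The number of responses

The instance has $T$ stages. Completing a stage requires one hidden coordinate from each of a constant fraction of $m$ followers, and a response discloses at most one such coordinate. The difficulty is to keep every follower convex and its responses bounded.

**Parameters.** Let $1/R$ be an even integer, $m=R^{-4}$, and $2\le T\le c_0R^{-2}$, where $c_0\le1$ is a small absolute constant. Fix three functions in $C^\infty(\mathbb R)$:

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$;
- $\theta$ is nonincreasing, equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$;
- $\sigma$ is odd, with $0\le\sigma'\le1$, $\sigma'=1$ on $[-1,1]$, and $\sigma'=0$ outside $[-2,2]$.

**Variables.** Write $x=(s,x_1,\dots,x_m)\in\mathbb R\times(\mathbb R^d)^m$, and set

$$u_0=\nu'(s),\qquad u_i=R^2\nabla\nu(x_i/R^2)\quad(1\le i\le m).$$

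The map $x\mapsto u$ is 1-Lipschitz, with $|u_0|<1$ and $\|u_i\|<R^2$.

The hidden data are injections $\iota_i:\{1,\dots,T\}\to\{1,\dots,d\}$. Let $q_{ij}$ be $R^{-3}$ times coordinate $\iota_i(j)$ of $u_i$. With $b_0=1$, define for $1\le j\le T$

$$b_j=\frac1m\sum_i\chi(q_{ij}),\qquad\tau_j=2+\frac1m\sum_i\sigma(q_{ij}),\qquad\bar q_j=\frac1m\sum_iq_{ij},$$

$$W_j=\chi(b_{j-1})\,\theta\Big(\sum_{l\ge j}b_l^2\Big),\qquad H=\sum_j\chi(b_{j-1})\tau_j,\qquad\tilde H=\sum_jW_j\tau_j .$$

The number $b_j$ measures the completion of stage $j$, and $W_j$ selects the stage in progress.

**Followers and leader.** For $\omega=1,\dots,m$, let

$$\Psi=R^2u_0(\tilde H-H)-R^3\sigma(u_0/R)\tilde H,\qquad E_\omega=R^3\sigma(u_0/R)\sum_jW_j(\bar q_j-q_{\omega j}),$$

$$\varphi_\omega(x)=K_0\Big[\nu(s)+R^4\sum_i\nu(x_i/R^2)+R^2\nu(x_\omega/R^2)\Big]+\Psi+E_\omega .$$

The oracle returns $\nabla\varphi_\omega(x)$ for an independent uniform $\omega$. The terms $E_\omega$ cancel in the mean $\varphi=\frac1m\sum_\omega\varphi_\omega$. If $y_0$ denotes the component of $y$ priced by $s$, the leader's cost is

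$$f(x,y)=y_0-K_0\nu'(s)+K_1\nu(s)+\frac{R^4}{10}\sum_i\nu(x_i/R^2).$$

Here $K_0$ and $K_1$ are large absolute constants. Both $\nabla f$ and $\nabla^2f$ are bounded by $C$. The reduced objective is

$$F(x)=\nu''(s)Z+K_1\nu(s)+\frac{R^4}{10}\sum_i\nu(x_i/R^2),\tag{5.2}$$

where

$$Z=\frac{\partial\Psi}{\partial u_0}=-R^2\big[H-(1-\sigma'(u_0/R))\tilde H\big].$$

Since $0\le\tilde H\le H\le4T$, we have $-4R^2T\le Z\le0$. Hence $F(0)-\inf F\le4R^2T$. We start at $\xi^0=\nabla\varphi(0)=(-2R^2,0)$. This point satisfies $X(\xi^0)=0$ and, like $f$, does not depend on the hidden data.

**Proposition 5.1.1.** *For a suitable absolute constant $K_0$, every $\varphi_\omega$ is convex and $C$-Lipschitz. Moreover, $\|\nabla^2\varphi\|\le C$ and $\|\nabla^2F\|\le C$.*

*Proof.* We first differentiate with respect to $u$. For $i\ge1$, write $\nabla_i$ for the gradient in block $i$. Along a direction $k$, the derivatives of $b$ and $\tau$ satisfy

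$$\|\dot b\|+\|\dot\tau\|\le CR\sum_{i\ge1}\|k_i\|\le\frac CR\|k\|,\qquad\|\ddot b\|_1+\|\ddot\tau\|_1\le\frac C{R^2}\|k\|^2.\tag{5.3}$$

As a function of $(b,\tau)$, $H$ has bounded partial derivatives and a banded Hessian with bounded entries. Its gradient has norm at most $C\sqrt T\le C/R$.

The sets $\{W_j>0\}$ are pairwise disjoint, because $W_l>0$ forces $b_{l-1}>1/4$ and thus $W_j=0$ for $j<l$. All derivatives of $W_j$ vanish where $W_j$ does. So at each point at most one index $j$ contributes to $\tilde H$, to $E_\omega$ and to their derivatives. In particular, $W_j$ and $\tilde H$ have bounded values, gradients and Hessians in $(b,\tau)$.

By (5.3), each function $\Xi$ among $W_j$, $\tilde H$, $\sigma(u_0/R)$, $\sigma'(u_0/R)$ and their pairwise products satisfies

$$|\Xi|\le C,\qquad\|\nabla_i\Xi\|\le CR,\qquad\|\nabla\Xi\|\le C/R,\qquad\|\nabla^2\Xi\|\le C/R^2.\tag{5.4}$$

Likewise, $V=R^2H$ satisfies

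$$|V|+|\partial_{u_0}V|+\|\nabla^2V\|\le C,\qquad\|\nabla_iV\|\le CR^2.\tag{5.5}$$

Because $m=R^{-4}$, these bounds imply $\|\nabla V\|\le C$. The product rule now gives (5.5) for $V=\Psi$ and $V=Z$.

The linear function $\ell=R^3(\bar q_j-q_{\omega j})$ obeys

$$|\ell|\le2R^2,\qquad|D\ell[k]|\le R^4\sum_{i\ge1}\|k_i\|+\|k_\omega\|.$$

Multiply it by $\Xi=\sigma(u_0/R)W_j$ and use (5.4). We get

$$|\nabla^2E_\omega[k,k]|\le C\big(\|k\|^2+R^{-2}\|k_\omega\|^2\big),$$

together with $|\partial_{u_0}E_\omega|+\|\nabla_\omega E_\omega\|\le C$ and $\|\nabla_iE_\omega\|\le CR^2$ for $i\ne\omega$.

We return to the variable $x$ and fix a direction $h=(h_0,\dots,h_m)$. Put

$$Q_0=\nu''(s)h_0^2,\qquad Q_i=\nabla^2\nu(x_i/R^2)[h_i,h_i],\qquad Q=\sum_{i\ge0}Q_i.$$

The vector $k=Du[h]$ has $\|k_i\|^2\le Q_i$. For any smooth $V$, the chain rule and (5.1) yield

$$|\nabla^2(V\circ u)[h,h]|\le|\nabla^2V[k,k]|+3|\partial_{u_0}V|\,Q_0+3R^{-2}\sum_{i\ge1}\|\nabla_iV\|\,Q_i .$$

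For $V=\Psi+E_\omega$, the right side is at most $C(Q+R^{-2}Q_\omega)$. The bracket in the definition of $\varphi_\omega$ has second derivative exactly $Q+R^{-2}Q_\omega$. Hence a large absolute constant $K_0$ makes $\varphi_\omega$ convex. The gradient estimates above show that it is $C$-Lipschitz.

For $V=\Psi$ and $V=Z$, the right side is at most $CQ\le C\|h\|^2$. Also, the mean of $R^{-2}Q_\omega$ over $\omega$ is at most $R^2Q$. The bounds on $\nabla^2\varphi$ and, by (5.2), on $\nabla^2F$ follow. □

**Proposition 5.1.2.** *For suitable absolute constants $K_1$ and $c_0$, the inequality $b_T<1/2$ implies $\|\nabla F(x)\|\ge R/100$.*

*Proof.* We have $|\nu'''(s)|\le3|u_0|$, $|Z|\le4$ and $|\partial_{u_0}Z|\le CR$. If $|u_0|\ge R$, then (5.2) gives $|\partial_sF|\ge(K_1-C)|u_0|\ge R$ for large $K_1$.

Suppose now that $|u_0|<R$. Then $Z=-R^2H$ near $x$, and $\nu''(s)\ge1/2$. With $\tau_{T+1}=0$, let

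$$p_{il}=m\frac{\partial H}{\partial q_{il}}=\chi(b_{l-1})\sigma'(q_{il})+\chi'(b_l)\chi'(q_{il})\tau_{l+1}\in[0,C].$$

Let $p_i\in\mathbb R^d$ have entry $p_{il}$ in position $\iota_i(l)$ and zeros elsewhere. For small $c_0$, we have $R\|p_i\|\le1/20$. Setting $v=x_i/R^2$ and $r=\nabla\nu(v)$, we compute

$$R^{-2}\nabla_{x_i}F=\frac r{10}-R\,\nu''(s)\nabla^2\nu(v)p_i=\lambda r-\kappa Rp_i.\tag{5.6}$$

Here $\kappa=\nu''(s)/\nu(v)$ and $\lambda=\frac1{10}+\kappa R\langle r,p_i\rangle\in[\frac1{20},\frac3{20}]$.

Let $j$ be the first index with $b_j<1/2$. Then $\chi(b_{j-1})=1$, and more than $m/2$ indices $i$ have $q_{ij}<1/2$. For such an $i$, coordinate $\iota_i(j)$ of (5.6) equals $R(\lambda q_{ij}-\kappa p_{ij})$. We distinguish three cases.

(i) If $\|v\|\ge1$, then (5.6) has norm at least $\frac1{10\sqrt2}-\frac1{20}>\frac1{50}$.

(ii) If $\|v\|<1$ and $q_{ij}\ge-1$, then $\kappa\ge1/3$ and $p_{ij}\ge1$. The coordinate is below $-R/20$.

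(iii) If $q_{ij}<-1$, the coordinate is again below $-R/20$.

Thus more than $m/2$ blocks of $\nabla F$ have norm at least $R^3/50$. Since $\sqrt m=R^{-2}$, the claim follows. □

**Proposition 5.1.3.** *Let the injections be independent and uniformly distributed, and let $d\ge T+8m^2T^2R^{-2}$. For any algorithm, with probability at least $3/4$, each of its first $mT/8$ query points has $b_T<1/8$.*

*Proof.* Condition on the algorithm's random choices and on the sampled followers $\omega_1,\omega_2,\dots$ Divide the calls into $T$ consecutive groups of $m/8$.

For a call $k$ in group $j$, let $P_k$ consist of all pairs $(i,l)$ with $l<j$, together with the pairs $(\omega_{k'},j)$ for the earlier calls $k'$ of that group. We call the $k$-th query *blind* if $|q_{il}|<1/4$ for all $(i,l)\notin P_k$.

Near a blind query, the vector $b$ depends only on the $q_{il}$ indexed by $P_k$. Moreover, $b_j<1/8$ and $b_l=0$ for $l>j$. In particular $b_T<1/8$. Consider the terms of $\Psi+E_{\omega_k}$, stage by stage.

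- Those of stage $l>j$ vanish, since $\chi(b_{l-1})=0$.
- Those of stage $l<j$ involve only pairs in $P_k$.
- At stage $j$ we have $W_j=\chi(b_{j-1})$, so the terms add up to
$$R^3\sigma(u_0/R)\,W_j\,(\bar q_j-\tau_j-q_{\omega_kj}).$$
Since $\sigma(q)=q$ on $[-1,1]$, the difference $\bar q_j-\tau_j$ involves only pairs in $P_k$.

Consequently, near a blind query, $\varphi_{\omega_k}$ is unchanged if we replace by zero every $q_{il}$ with $(i,l)\notin P_k\cup\{(\omega_k,j)\}$.

Run the algorithm against an oracle that always makes this replacement. Its $k$-th query then depends only on the indices $\iota_i(l)$ with $(i,l)\in P_k$. Given these, each remaining index is uniform over at least $d-T$ positions.

Since $\|u_i\|<R^2$, at most $16R^{-2}$ entries of $u_i$ have modulus at least $R^3/4$. By a union bound, some query fails to be blind with probability at most

$$\frac{mT}8\cdot mT\cdot\frac{16R^{-2}}{d-T}\le\frac14 .$$

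If all queries are blind, the modified run and the true run coincide, by induction on $k$. □

**Theorem 5.1.4.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\eta\le c_1$ and $\Delta\in[\eta,1]$. In a dimension polynomial in $1/\eta$, there are a cost $f$, a point $\xi^0$ and a finite family of populations of convex followers with smooth responses such that:*

*(a) Assumptions 1–3 hold with $L=1$, $\epsilon=0$ and $\Phi(\xi^0)-f_{low}\le\Delta$;*

*(b) any randomized algorithm that makes at most $c_1\Delta\eta^{-6}$ expected calls on each population has $\mathbb E\mu_\eta(\hat\xi)>\eta$ on one of them.*

*Proof.* Take $R\in[C_3\eta,2C_3\eta]$, where $C_3$ is a large absolute constant, and $T=\lfloor c_0\Delta R^{-2}/4\rfloor$. For small $c_1$, we can make $1/R$ an even integer and have $T\ge2$. Part (a) follows from Proposition 5.1.1, the bound $4R^2T\le\Delta$ and the rescaling. We prove (b) in the original scale, with random injections.

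Stop the algorithm after $m(T-1)/8$ calls, assigning an arbitrary output if it has not finished. For small $c_1$, Markov's inequality shows that this affects the output with probability at most $1/4$.

The point $X(\hat\xi)$ depends on the hidden data, so Proposition 5.1.3 does not apply to it directly. We therefore append a run of Averaging$(\hat\xi,k)$ and one last query at $\hat x=\hat\xi-z_k$. By Proposition 3.1.2, $\mathbb E\|\hat x-X(\hat\xi)\|^2\le C/k$. By (5.3), $b_T$ is $(C/R)$-Lipschitz in $x$. So for some $k\le CR^{-2}$,

$$|b_T(\hat x)-b_T(X(\hat\xi))|\le1/4$$

with probability at least $3/4$. For small $R$, we have $k+1\le m/8$. Proposition 5.1.3 then gives $b_T(\hat x)<1/8$ with probability at least $3/4$.

Hence the original output satisfies $b_T(X(\hat\xi))<1/2$ with probability at least $1/4$. On this event, Propositions 2.2, 5.1.1 and 5.1.2 give

$$\mu_{C_*\eta}(\hat\xi)\ge R/C-CC_*\eta>4C_*^2\eta,$$

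provided that $C_3$ is large. After rescaling, $\mathbb E\mu_\eta(\hat\xi)>\eta$ on average over the injections, and thus for one choice of them. □

## 5.2 The lower-level accuracy

**Theorem 5.2.1.** *There is an absolute constant $C_4$ such that, for all sufficiently small $\eta$ and $\epsilon\ge C_4\eta^4$, no algorithm guarantees $\mathbb E\mu_\eta(\hat\xi)\le\eta$ under Assumptions 1–3, whatever its number of calls. This holds for $n=L=1$, a single convex follower and a deterministic oracle.*

*Proof.* Fix $\psi\in C^\infty(\mathbb R)$, supported in $[-2,2]$, with $\psi''=1$ on $[-1,1]$. For small $R>0$, let

$$\varphi_\pm(x)=\nu(x)\pm R^3\psi(x/R),\qquad f(x,y)=y-\nu'(x)+\nu(x).$$

Both $\varphi_\pm$ are convex and 1-Lipschitz, with $\varphi_\pm''\ge1/4$ on $[-1,1]$. In both instances the oracle answers $\nu'(x)$.

This answer is exact if $|x|\ge2R$. Otherwise, for $x'\in[-1,1]$,

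$$\varphi_\pm(x')-\varphi_\pm(x)-\nu'(x)(x'-x)\ge\tfrac18(x'-x)^2-CR^2|x'-x|\ge-CR^4 .$$

The left side is convex in $x'$, zero at $x$ and positive at $\pm1$. It is therefore positive outside $[-1,1]$. Thus (2.1) holds with $\epsilon=CR^4$.

The reduced objectives satisfy $F_\pm'(x)=\nu'(x)\pm R\psi''(x/R)$. Hence $|F_\pm''|\le C$ and $|F_+'|+|F_-'|\ge R$ everywhere. The two charts satisfy

$$|X_+-X_-|\le\sup|\varphi_+'-\varphi_-'|\le CR^2.$$

By Proposition 2.2, every $\xi$ obeys

$$\mu^+_{C_*\eta}(\xi)+\mu^-_{C_*\eta}(\xi)\ge R/C-CR^2-CC_*\eta .$$

If $R$ is a large absolute multiple of $\eta$ and $\eta$ is small, the right side exceeds $2C_*^2\eta$. The output has the same law in both instances. After rescaling, its expected stationarity measure exceeds $\eta$ in at least one of them. □

# Chapter 6. Conclusions

When the leader linearly prices every quantity on which its smooth cost depends, a black-box method needs neither uniqueness nor continuity of the response. It also needs no dense set of directions. One secant of the response graph gives an approximate Goldstein subgradient of an equivalent Lipschitz problem, and averaged responses suffice to estimate it. For oracles that include sampled followers, the number of responses is $\eta^{-6}$ up to a squared logarithm, and the required lower-level accuracy is of order $\eta^4$.

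The lower bound on the number of responses uses sampling and a cost $f$ built for the purpose. For a single deterministic follower, or for revenue maximization alone, the optimal exponent remains open. We do not claim that the exponent in Theorem 4.1 is optimal, and costs that depend on unpriced variables lie outside our analysis.
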